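\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}

\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\C{\mathcal{C}}
\def\D{\mathsf{D}}
\def\Dhat{\widehat{\mathsf{D}}}
\def\prox{\mathsf{prox}}
\def\zbar{\overline{z}}
\def\T{\mathsf{T}}

\title{Sharp Error Bounds for PnP-ADMM under Mismatch of Arbitrary Priors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Plug-and-Play (PnP) methods reconstruct images by combining a measurement model with a denoiser, which is often trained on data unlike the images being reconstructed. For the ADMM variant of PnP, Shoushtari et al.\ bounded the effect of this \emph{prior mismatch} on stationarity. Their error term is linear in a small mismatch, and their hypotheses exclude all priors with bounded support. This paper proves a bound that holds for \emph{every} prior and every mismatched denoiser when the data-fidelity term is smooth and possibly nonconvex. The error term is quadratic in the mismatch. Its constant and the range of the penalty parameter are both optimal, and for convex data-fidelity terms so is the constant of the $1/t$ term. A second theorem gives a quadratic bound for nonsmooth data-fidelity terms, under hypotheses strictly weaker than those of Shoushtari et al. Finally, we bound the error by a distance between the two priors, which gives an error of order $1/N$ for a denoiser fitted to $N$ target images.
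\end{abstract}

\section{Introduction}

In an \emph{imaging inverse problem}, the measurements rarely determine the image, and a prior has to supply the missing information. \emph{Plug-and-Play (PnP)} methods~\cite{venkat} supply it through a denoiser that replaces a proximal step of an optimization algorithm. If the denoiser is a minimum mean squared error (MMSE) estimator, it is itself the proximal operator of a nonconvex regularizer~\cite{gribonval}, so the method has an objective function~\cite{xu2020}.

\medskip\noindent
The denoiser of the target distribution is seldom available. Shoushtari, Liu, Chandler, Asif, and Kamilov~\cite[Theorem~1]{source} studied the alternating direction method of multipliers (PnP-ADMM) with an MMSE denoiser that is off by $\delta_k$ at iteration $k$. They bounded the mean squared gradient of the target objective over $t$ iterations by $O(1/t)$ plus a multiple of the mean of $\max\{\delta_k,\delta_k^2\}$. They assume bounded iterates, denoisers with the same range, and regularizers with $L$-Lipschitz gradients, where $\gamma L\le 1/4$ for the penalty parameter $\gamma$. The last condition cannot be met by tuning $\gamma$, because the regularizers scale as $1/\gamma$. It is a condition on the prior. It fails whenever pixel values are bounded, and whenever the denoiser reduces the noise by $1$\,dB or more (Proposition~\ref{prop:scope}).

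\medskip\noindent
We remove all conditions on the prior and determine the worst-case error. For instance, if the data-fidelity term is convex with an $L$-Lipschitz gradient and $\gamma L<1$, our bound reads
\[
\frac1t\sum_{k=1}^t\|\nabla f(\zbar^k)\|^2\le\frac{8}{3\gamma t}\,(\text{initial gap})+\frac{4}{3\gamma^2}\cdot\frac1t\sum_{k=1}^t\delta_k^2 .
\]
Here $f$ is the target objective and $\zbar^k$ lies within $\delta_k$ of the $k$th denoised iterate. Neither $8/3$ nor $4/3$ can be lowered. The proofs are collected in the supplementary material.

\section{Background}

\textbf{Inverse problems.} We estimate a signal in $\R^n$ by minimizing $f=g+h$, where $g$ is a data-fidelity term and $h$ is a regularizer. ADMM works with the augmented Lagrangian
\[
\phi(x,z,s)=g(x)+h(z)+\tfrac1\gamma s^\T(x-z)+\tfrac1{2\gamma}\|x-z\|^2 .
\]
We write $f_{\inf}$ and $g_{\inf}$ for infima, $\varphi^*$ for the convex conjugate of $\varphi$, and $\partial$ for the Fr\'echet subdifferential. For $\mu,L\ge0$, let $\C(\mu,L)$ be the class of differentiable $\varphi:\R^n\to\R$ for which $\varphi+\frac\mu2\|\cdot\|^2$ and $\frac L2\|\cdot\|^2-\varphi$ are convex. A function with an $L$-Lipschitz gradient is in $\C(L,L)$, and in $\C(0,L)$ if it is convex.

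\medskip\noindent
\textbf{Nonconvex ADMM.} The standard analyses~\cite{lipong,wyz,tp} need smoothness of the function that is handled \emph{last} before the multiplier update. If that function is in $\C(\mu,L)$, Themelis and Patrinos~\cite{tp} prove convergence for $\gamma L<1$ and $\gamma\mu<1/2$, and show that these thresholds are tight. In PnP-ADMM the last step is the denoiser, so this theory restricts the prior. The order of the steps is immaterial when $g$ is quadratic, but not in general~\cite{yanyin,bm}.

\medskip\noindent
\textbf{Plug-and-Play Priors.} For matched proximal denoisers, Hurault et al.~\cite{hurault22,hurault24} apply this theory to Douglas--Rachford splitting in both orders, assuming smoothness of $g$ in one order and of $h$ in the other. Pritchard and Parhi~\cite{pp26} treat learned proximal networks with smooth convex $g$, placing the multiplier update before the denoiser. Matched MMSE denoisers are studied in~\cite{park} for PnP-ADMM and in~\cite{xu2020,pp25,hurault26} for the proximal gradient method (PnP-PGM).

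\medskip\noindent
\textbf{Distribution Shift.} Mismatch has been analyzed for stochastic gradient and sampling methods~\cite{laumont,renaud}. Xu, Li, and Tang~\cite{xlt1,xlt2} treat PnP-PGM. In~\cite{xlt2} they obtain an error quadratic in $\delta_k$, assuming smoothness of both $g$ and the target proximal subproblem. Their constant grows with the latter's smoothness constant. For PnP-ADMM, the best stationarity bound under mismatch that we know of is still that of~\cite{source}.

\medskip\noindent
\textbf{Our contributions.}
\textbf{(1)} Theorem~\ref{thm:main} gives a quadratic error bound for smooth $g$, with constants that do not depend on the prior. For nonquadratic $g$, we know of no earlier result for this order of the steps with arbitrary priors, even without mismatch.
\textbf{(2)} Theorem~\ref{thm:smoothh} strengthens~\cite[Theorem~1]{source} in its own setting.
\textbf{(3)} Theorem~\ref{thm:sharp} shows that Theorem~\ref{thm:main} is sharp.
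\textbf{(4)} Theorem~\ref{thm:adapt} bounds the numbers $\delta_k$, which depend on the trajectory, by a distance between the priors.

\section{Proposed Work}

\subsection{PnP-ADMM with Mismatched Denoiser}

\begin{algorithm}[t]
\caption{PnP-ADMM with mismatched denoisers}\label{alg}
\begin{algorithmic}[1]
\State \textbf{input:} $z^0,s^0\in\R^n$ and $\gamma>0$
\For{$k=1,2,\dots$}
\State $x^k\in\prox_{\gamma g}(z^{k-1}-s^{k-1})$
\State $z^k=\Dhat_k(v^k)$, where $v^k=x^k+s^{k-1}$
\State $s^k=s^{k-1}+x^k-z^k$
\EndFor
\end{algorithmic}
\end{algorithm}

Let the target prior $p$ be any probability measure on $\R^n$. For a noise level $\sigma>0$, put
\[
K(v)=\int e^{-\|v-x\|^2/(2\sigma^2)}\,p(dx)\in(0,1],\qquad
\Phi(v)=\tfrac12\|v\|^2+\sigma^2\log K(v).
\]
The function $\Phi$ is a rescaled log-Laplace transform, so it is smooth and convex. Its gradient is the target MMSE denoiser $\D(v)=\E[x\,|\,v]$, and its Hessian is $\mathrm{Cov}[x\,|\,v]/\sigma^2$. It follows that $\D=\prox_{\gamma h}$ for
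\begin{equation}\label{eq:h}
\gamma h(x)=\Phi^*(x)-\tfrac12\|x\|^2=\sup_v\big\{-\sigma^2\log K(v)-\tfrac12\|x-v\|^2\big\}\ge0 .
\end{equation}
These representations are known~\cite{gribonval,gn,pp25,hurault26}. On the range of $\D$, this $h$ is the regularizer of~\cite{source} up to an additive constant.

\medskip\noindent
Algorithm~\ref{alg} is the method of~\cite{source}, except that the $\Dhat_k$ may be arbitrary maps. We write $\zbar^k=\D(v^k)$ for the output that the target denoiser would have given. When $g$ is differentiable, we set
\begin{equation}\label{eq:grad}
\nabla f(\zbar^k)=\nabla g(\zbar^k)+(v^k-\zbar^k)/\gamma .
\end{equation}
This vector lies in $\partial f(\zbar^k)$, because $v^k\in\partial\Phi^*(\zbar^k)$. It is the ordinary gradient if $p$ is \emph{non-degenerate}, that is, not supported in an affine hyperplane. Indeed, $\D$ is then a diffeomorphism onto an open set, on which $\nabla\Phi^*=\D^{-1}$.

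\subsection{Theoretical Analysis}

The first two assumptions are common to our convergence theorems. The third and fourth are alternatives.

\begin{assumption}\label{as:g}
The function $g$ is proper, lower semicontinuous, and bounded from below.
\end{assumption}

\noindent
Step~3 then has a solution, and $f_{\inf}>-\infty$ by~\eqref{eq:h}.

\begin{assumption}\label{as:delta}
For all $k\ge1$, we have $\|z^k-\zbar^k\|\le\delta_k$.
\end{assumption}

\noindent
This only names the size of the mismatch. It covers imperfectly trained networks and denoisers that are adapted during the run.

\medskip\noindent
For smooth $g$, we measure progress with the function
\begin{equation}\label{eq:F}
F(v)=g^\gamma(v)-\frac{\sigma^2}{\gamma}\log K(v),\qquad
g^\gamma(v)=\sup_x\big\{g(x)-\tfrac1{2\gamma}\|x-v\|^2\big\}.
\end{equation}
It is the Toland dual~\cite{toland} of $f$, and a reparametrization of the forward--backward envelope~\cite{fbe}. Our main observation is that $F$ decreases along the denoiser inputs $v^k$ of Algorithm~\ref{alg}, up to the mismatch.

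\begin{assumption}\label{as:smoothg}
We have $g\in\C(\mu,L)$ with $\gamma L\le1$ and $\gamma\mu<1/2$, and $F(v^1)<\infty$.
\end{assumption}

\noindent
Every $g$ with a Lipschitz gradient satisfies this for small $\gamma$. Finiteness of $F(v^1)$ is automatic if $\gamma L<1$ or if $s^0=-\gamma\nabla g(z^0)$ (Lemma~\ref{lem:dual}).

\begin{assumption}\label{as:smoothh}
We have $h\in\C(\mu,L)$ with $\gamma L<1$ and $\gamma\mu<1/2$.
\end{assumption}

\noindent
The hypotheses of~\cite[Theorem~1]{source} imply this with $\gamma\mu=\gamma L\le1/4$ (Proposition~\ref{prop:scope}).

\medskip\noindent
To state the main result, let $a=\gamma\mu$ and $\lambda=\min\{\frac12,\frac{1-2a}{1-a}\}$, and define
\begin{equation}\label{eq:omega}
\omega=\sqrt{(1-2a)\lambda(2-\lambda)}-a\lambda=
\begin{cases}
\frac12\big(\sqrt{3-6a}-a\big),&0\le a\le\frac13,\\[2pt]
1-2a,&\frac13\le a<\frac12 .
\end{cases}
\end{equation}

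\begin{theorem}\label{thm:main}
Let $p$ be \textbf{any} prior, and let Assumptions~\ref{as:g}--\ref{as:smoothg} hold. For every $t\ge1$, Algorithm~\ref{alg} satisfies
\begin{equation}\label{eq:main}
\frac1t\sum_{k=1}^t\|\nabla f(\zbar^k)\|^2\le\frac{A_1}{t}\big(F(v^1)-f_{\inf}\big)+\frac{A_2}{t}\sum_{k=1}^t\delta_k^2,
\end{equation}
where
\[
A_1=\frac{2(1+a)(1-2a)}{\gamma\,\omega(\omega+a\lambda)},\qquad A_2=\Big(\frac{1+a}{\gamma\omega}\Big)^2 .
\]
For $\mu=0$, these are $A_1=8/(3\gamma)$ and $A_2=4/(3\gamma^2)$. If $\sum_k\delta_k^2<\infty$, then the iterates are bounded, $\nabla f(\zbar^k)\to0$, and $x^{k+1}-z^k\to0$.
\end{theorem}

\noindent
The gradient is taken at $\zbar^k$ because, for a general prior, $f$ can be infinite at $x^k$ and $z^k$. Measuring stationarity at a nearby point is standard in weakly convex optimization~\cite{dd}. Remark~1 in the supplement extends the theorem, for bounded priors and small $\gamma$, to every $C^2$ data-fidelity term that is bounded from below.

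\medskip\noindent
When the regularizer is smooth, the gradient can be taken at the iterates, and $g$ needs no regularity.

\begin{theorem}\label{thm:smoothh}
Let Assumptions~\ref{as:g}, \ref{as:delta}, and~\ref{as:smoothh} hold. Put $\phi^1=\phi(x^1,\zbar^1,v^1-\zbar^1)$ and $b=\frac{(1-2\gamma\mu)(1-\gamma L)^2}{2(1+\gamma\mu)}$. For every $t\ge1$, Algorithm~\ref{alg} satisfies
\[
\frac1t\sum_{k=1}^{t}\mathrm{dist}^2\big(0,\partial f(x^{k+1})\big)\le\frac{72}{\gamma b}\cdot\frac{\phi^1-f_{\inf}}{t}+\frac{1160}{\gamma^2b^2}\cdot\frac1t\sum_{k=1}^t\delta_k^2 .
\]
If $\sum_k\delta_k^2<\infty$, then $\mathrm{dist}(0,\partial f(x^k))\to0$.
\end{theorem}

\noindent
Compared with~\cite[Theorem~1]{source}, the error $\max\{\delta_k,\delta_k^2\}$ becomes $\delta_k^2$, and square-summability replaces summability. The range $\gamma L\le1/4$ grows to that of~\cite{tp}, whose Lyapunov function we use. Bounded iterates, differentiability of $g$, and all structure of the mismatched denoiser are no longer needed. The sum starts at $x^2$ so that any initialization is allowed; the proof in~\cite{source} uses the optimality condition of the denoising step also for $(z^0,s^0)$.

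\section{Analytical Validation}

We test Theorem~\ref{thm:main} against worst-case instances, and then apply it to denoisers fitted to target samples.

\subsection{Impact of Prior Mismatch}

Fix $\gamma>0$ and $a\ge0$. Call $(C_1,C_2)\in[0,\infty)^2$ \emph{admissible} if~\eqref{eq:main} holds with these constants in place of $(A_1,A_2)$ on the following class of instances. The values $n,t,\sigma$ are arbitrary, $g\in\C(a/\gamma,1/\gamma)$ is bounded from below, and $F(v^1)<\infty$. The denoisers $\D$ and $\Dhat_k\equiv\Dhat$ are the MMSE denoisers of two finite Gaussian mixtures with positive definite covariances. The lower bounds thus hold for one fixed mismatched MMSE denoiser, as in~\cite{source}.

\begin{theorem}\label{thm:sharp}
\begin{enumerate}
\item[(i)] For every $a\in[0,1/2)$, each admissible pair has $C_2\ge A_2$.
\item[(ii)] For $a=0$, each admissible pair also has $C_1\ge A_1$.
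\item[(iii)] For $a\ge1/2$, no pair is admissible.
\item[(iv)] Let $\gamma L>1$ and $g(x)=\frac L2x^2$ on $\R$. There are a Gaussian mixture prior and an initialization for which the \textbf{matched} algorithm keeps $|\nabla f(\zbar^k)|$ equal to a positive constant.
\end{enumerate}
\end{theorem}

\noindent
The conditions $\gamma L\le1$ and $\gamma\mu<1/2$ therefore describe exactly when such a bound holds for all priors.

\subsection{Domain Adaptation}

Let $\widehat p$ be a second prior, and mark the objects built from it with a hat. Let $\mathcal H$ be the reproducing kernel Hilbert space of the kernel $e^{-\|x-y\|^2/(2\sigma^2)}$. The \emph{maximum mean discrepancy}~\cite{gretton} between the priors is $\varepsilon=\|K-\widehat K\|_{\mathcal H}$. It is at most $W_1(p,\widehat p)/\sigma$ and at most $\sqrt2\,\mathrm{TV}(p,\widehat p)$, where $W_1$ and $\mathrm{TV}$ are the Wasserstein and total variation distances. Define
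\[
\kappa=\exp\big(-\gamma(F(v^1)-g_{\inf})/\sigma^2\big),\qquad M=2\sigma^2\kappa^{-2}\big(1+2\log(2/\kappa)\big).
\]
Neither number depends on $\widehat p$.

\begin{theorem}\label{thm:adapt}
Let Assumptions~\ref{as:g} and~\ref{as:smoothg} hold. Run Algorithm~\ref{alg} with the MMSE denoiser of an arbitrary prior $\widehat p$, and let $\delta_k=\|z^k-\zbar^k\|$.
\begin{enumerate}
\item[(i)] We have $\limsup_k\|\nabla f(\zbar^k)\|\le\frac{1+a}{\gamma}\limsup_k\delta_k$.
\item[(ii)] If $\varepsilon\le\kappa/4$, then $\delta_k^2\le M\varepsilon^2$ for all $k$, and so
\[
\frac1t\sum_{k=1}^t\|\nabla f(\zbar^k)\|^2\le\frac{A_1}{t}\big(F(v^1)-f_{\inf}\big)+A_2M\varepsilon^2 .
\]
\item[(iii)] If $\widehat p$ is the empirical distribution of $N$ independent samples from $p$ and $0<\eta<1$, then $\varepsilon\le(1+\sqrt{\log(1/\eta)})/\sqrt N$ with probability at least $1-\eta$.
\end{enumerate}
\end{theorem}

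\noindent
The denoiser in (iii) is the exact minimizer of the mean squared training loss on $N$ target images. Once $N$ is large enough for (ii) to apply, its error term is $O(1/N)$.

\section{Conclusion}

With a smooth data-fidelity term and a suitable penalty, PnP-ADMM tolerates denoiser mismatch for every prior. The mean squared gradient is controlled by the mean squared mismatch, and we have found the best constant and the exact penalty range. A quadratic bound also holds in the setting of~\cite{source}, under weaker hypotheses. For MMSE denoisers, the mismatch along the whole trajectory is controlled by the distance between the priors.

\section*{Limitations}

Our results concern stationarity, not reconstruction error. Since $\gamma h$ is fixed by the denoiser, the condition $\gamma L\le1$ limits the weight of the data term. The optimality in Theorem~\ref{thm:sharp} is over all dimensions and all $\gamma L\le1$, so smaller constants may hold in a fixed dimension or for a fixed $\gamma L<1$. The constants of Theorem~\ref{thm:smoothh} are not optimized. The constant $M$ is typically exponential in $n$, so Theorem~\ref{thm:adapt} does not explain the success of adaptation with very few images reported in~\cite{source}.

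\newpage
\appendix
{\Large Supplementary Material}

\medskip\noindent
Throughout, we use the notation
\[
a=\gamma\mu,\qquad m=\frac1{1+a},\qquad c=\frac{3m}2-1=\frac{m(1-2a)}2,\qquad e^k=z^k-\zbar^k .
\]
Since $s^k=v^k-z^k$, Algorithm~\ref{alg} gives, for $k\ge1$,
\begin{equation}\label{eq:iter}
x^{k+1}\in\prox_{\gamma g}(2z^k-v^k),\qquad v^{k+1}=v^k+x^{k+1}-z^k .
\end{equation}
We also use a standard fact~\cite[Theorem~18.15]{bc}. A finite convex function $\theta$ has a $(1/m)$-Lipschitz gradient if and only if $\frac1{2m}\|\cdot\|^2-\theta$ is convex, and if and only if $\theta^*$ is $m$-strongly convex. In that case, with $\eta=\nabla\theta(x)-\nabla\theta(y)$,
\begin{equation}\label{eq:coco}
\theta(x)-\theta(y)-\nabla\theta(y)^\T(x-y)\ge\tfrac m2\|\eta\|^2,\qquad \eta^\T(x-y)\ge m\|\eta\|^2 .
\end{equation}

\section{Proof of Theorem 1}

\begin{proof}
By Lemma~\ref{lem:descent} and induction, every $F(v^k)$ is finite. Sum~\eqref{eq:descent} over $k\le t$, and use $F(v^{t+1})\ge f_{\inf}$ from Lemma~\ref{lem:dual}. This gives~\eqref{eq:main}.

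Suppose that $\sum_k\delta_k^2<\infty$. Summing~\eqref{eq:descent} and~\eqref{eq:residual} shows that $\nabla f(\zbar^k)$ and $x^{k+1}-z^k$ are square-summable, and that $F(v^k)$ is bounded from above. Now $F\ge g_{\inf}-(\sigma^2/\gamma)\log K$, and $K$ vanishes at infinity by dominated convergence. Hence $v^k$ is bounded. So are $z^k=\D(v^k)+e^k$, $s^k=v^k-z^k$, and $x^k=v^k-s^{k-1}$.
\end{proof}

\noindent
\textbf{Remark 1.} Let $g$ be $C^2$ and bounded from below, such as the quartic loss of phase retrieval. Suppose that $s^0=0$, and that the ball $B_R=\{x:\|x\|\le R\}$ contains the support of $p$ and all $z^k$, $k\ge0$. Multiplying $g-g_{\inf}$ by a smooth cutoff and adding back $g_{\inf}$ gives a function $\tilde g\ge g_{\inf}$ that equals $g$ on $B_{3R+3}$ and has an $\tilde L$-Lipschitz gradient. Take $\gamma$ so small that $\gamma\tilde L<1/2$ and that, on $B_{3R+2}$, both $2\gamma(g-g_{\inf})\le1$ and $\gamma\|\nabla g\|\le1$.

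Let $u^k=z^{k-1}-s^{k-1}$, so that $u^1\in B_R$. If $u^k\in B_{3R+1}$, comparing $x^k$ with $u^k$ in Step~3 gives $\|x^k-u^k\|\le1$. The optimality condition then shows that $x^k=\prox_{\gamma\tilde g}(u^k)$ and that $u^{k+1}=2z^k-z^{k-1}+\gamma\nabla g(x^k)\in B_{3R+1}$. By induction the runs for $g$ and $\tilde g$ coincide. As $\zbar^k\in B_R$, the bound~\eqref{eq:main} holds for $\nabla f(\zbar^k)$, with the right-hand side computed from $\tilde g$.

\section{Useful results for Theorem 1}

For $g\in\C(\mu,L)$ with $\gamma L\le1$, define
\[
\theta=\tfrac12\|\cdot\|^2-\gamma g,\qquad T=\nabla\theta=I-\gamma\nabla g,\qquad\psi=\theta^* .
\]
Then $\theta$ is convex, $T$ is $(1+a)$-Lipschitz, and $\psi$ is $m$-strongly convex, possibly with infinite values. Moreover, $y=T(x)$ if and only if $x\in\partial\psi(y)$. Equations~\eqref{eq:h}--\eqref{eq:F} become
\begin{equation}\label{eq:dc}
\gamma f=\Phi^*-\theta,\qquad\gamma\nabla f(\zbar^k)=v^k-T(\zbar^k),\qquad\gamma F=\psi-\Phi .
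\end{equation}

\begin{lemma}\label{lem:dual}
Let $g\in\C(\mu,L)$ with $\gamma L\le1$ and $\gamma\mu<1$. Then $\inf F=f_{\inf}$. If $\gamma L<1$, then $F$ is finite everywhere. If $s^0=-\gamma\nabla g(z^0)$, then $F(v^1)$ is finite and at most $f(z^0)$.
\end{lemma}

\begin{proof}
The first claim is Toland's duality. The Fenchel--Young inequality and its equality case give
\begin{align*}
\gamma F(v)&\ge v^\T\D(v)-\theta(\D(v))-\Phi(v)=\gamma f(\D(v)),\\
\gamma f(x)&\ge x^\T T(x)-\Phi(T(x))-\theta(x)=\gamma F(T(x)).
\end{align*}
If $\gamma L<1$, then $\theta$ is strongly convex, so $\psi$ is finite. If $s^0=-\gamma\nabla g(z^0)$, the strongly convex problem in Step~3 has the solution $x^1=z^0$. Then $v^1=T(z^0)$, and the second line applies.
\end{proof}

\begin{lemma}\label{lem:descent}
Let Assumptions~\ref{as:g}--\ref{as:smoothg} hold. If $F(v^k)<\infty$, then $F(v^{k+1})<\infty$ and
\begin{align}
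\|\nabla f(\zbar^k)\|^2&\le A_1\big(F(v^k)-F(v^{k+1})\big)+A_2\delta_k^2,\label{eq:descent}\\
\|x^{k+1}-z^k\|^2&\le\frac{2\gamma}{c}\big(F(v^k)-F(v^{k+1})\big)+\frac{\delta_k^2}{c^2}.\label{eq:residual}
\end{align}
\end{lemma}

\begin{proof}
Write $v=v^k$, $\zbar=\zbar^k$, $e=e^k$, $d=v^{k+1}-v$, and $G=\gamma\nabla f(\zbar)$. The optimality condition in~\eqref{eq:iter} is $2x^{k+1}-T(x^{k+1})=2z^k-v$, and $d=x^{k+1}-z^k$. Together with~\eqref{eq:dc}, this gives
\[
x^{k+1}=\zbar+e+d,\qquad T(x^{k+1})=v+2d,\qquad T(\zbar)=v-G .
\]
Hence the $m$-strongly convex function $\chi(u)=\psi(v+u)-\zbar^\T u$ satisfies
\begin{equation}\label{eq:sub}
e+d\in\partial\chi(2d),\qquad0\in\partial\chi(-G).
\end{equation}
In particular, $\chi$ is finite at $2d$ and at $-G$. It is finite at $0$ by hypothesis.

Put $\Delta=\gamma F(v^{k+1})-\gamma F(v^k)$. Convexity of $\Phi$ gives $\Phi(v+d)\ge\Phi(v)+\zbar^\T d$. Using this, and then strong convexity of $\chi$ at the midpoint of $[0,2d]$, we get
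\begin{equation}\label{eq:mid}
\Delta\le\chi(d)-\chi(0)\le\tfrac12\big(\chi(2d)-\chi(0)\big)-\tfrac m2\|d\|^2<\infty .
\end{equation}
We bound $\chi(2d)-\chi(0)$ with~\eqref{eq:sub} in two ways, first directly and then through the point $-G$:
\begin{align}
\chi(2d)-\chi(0)&\le2(e+d)^\T d-2m\|d\|^2=:U,\label{eq:direct}\\
\chi(2d)-\chi(0)&\le(e+d)^\T(2d+G)-\tfrac m2\|2d+G\|^2-\tfrac m2\|G\|^2\nonumber\\
&=U+G^\T\big(e-(2m-1)d-mG\big).\label{eq:indirect}
\end{align}
From~\eqref{eq:mid} and~\eqref{eq:direct}, we have $\Delta\le e^\T d-c\|d\|^2\le\frac{\delta_k^2}{2c}-\frac c2\|d\|^2$. This is~\eqref{eq:residual}.

Since $0<\lambda\le1/2$, we may average~\eqref{eq:direct} and~\eqref{eq:indirect} with the weights $1-2\lambda$ and $2\lambda$. Then~\eqref{eq:mid} yields
\[
\Delta\le e^\T d-c\|d\|^2+\lambda G^\T\big(e-(2m-1)d-mG\big).
\]
Set $H=mG$, and note that $2m-1=m(1-a)$ and $4c=2m(1-2a)$. Maximizing the right-hand side over $d$ gives
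\begin{align*}
4c\Delta&\le\|e-\lambda(1-a)H\|^2+2\lambda(1-2a)\big(e^\T H-\|H\|^2\big)\\
&=\|e-a\lambda H\|^2-(1-2a)\lambda(2-\lambda)\|H\|^2\\
&=\|e-a\lambda H\|^2-(\omega+a\lambda)^2\|H\|^2 ,
\end{align*}
where the last line uses~\eqref{eq:omega}. As $\omega>0$, the Cauchy--Schwarz inequality gives
\[
\|e-a\lambda H\|^2\le(\delta_k+a\lambda\|H\|)^2\le(\omega+a\lambda)\big(\delta_k^2/\omega+a\lambda\|H\|^2\big).
\]
Therefore $4c\Delta\le(\omega+a\lambda)(\delta_k^2/\omega-\omega\|H\|^2)$. Substituting $H=\gamma\nabla f(\zbar)/(1+a)$ proves~\eqref{eq:descent}.
\end{proof}

\section{Proof of Theorem 2}

Here $\mu$ and $L$ refer to $h$. Let $\alpha=1-\gamma L$, $\theta_h=\frac12\|\cdot\|^2-\gamma h$, and $S=\nabla\theta_h$. The function $\theta_h$ is $\alpha$-strongly convex, and $S$ is Lipschitz with constant $1/m<3/2$. Note that $b=c\alpha^2\le\alpha/2\le1/2$. Define
\begin{gather*}
\mathcal B(x,z)=\theta_h(x)-\theta_h(z)-S(z)^\T(x-z),\qquad d^k=\zbar^{k+1}-\zbar^k,\qquad r^k=x^k-\zbar^k,\\
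W_k=\gamma f(x^k)+\mathcal B(x^k,\zbar^k)\ge\gamma f_{\inf}+\tfrac\alpha2\|r^k\|^2 .
\end{gather*}
Since $\gamma\nabla h(\zbar^k)=v^k-\zbar^k$, we have $W_k=\gamma\phi(x^k,\zbar^k,v^k-\zbar^k)$.

\begin{proof}
Let $J=\gamma(\phi^1-f_{\inf})$, $P^2=\sum_{k=1}^t\|d^k\|^2$, and $E^2=\sum_{k=1}^t\delta_k^2$. We have $x^{k+1}-x^k=d^k+r^{k+1}-r^k$, so~\eqref{eq:r} in Lemma~\ref{lem:W} gives
\[
\Big(\sum_{k=1}^t\|x^{k+1}-x^k\|^2\Big)^{1/2}\le3P+2E+\|r^1\| .
\]
Summing~\eqref{eq:W} and applying the Cauchy--Schwarz inequality, we obtain
\[
bP^2\le J+\tfrac{15}2EP+4E^2+2E\|r^1\| .
\]
The last three terms satisfy
\[
\tfrac{15}2EP\le\tfrac b2P^2+\tfrac{225}{8b}E^2,\qquad4E^2\le\tfrac2bE^2,\qquad2E\|r^1\|\le\tfrac\alpha2\|r^1\|^2+\tfrac2\alpha E^2\le J+\tfrac1bE^2 .
\]
Hence $P^2\le4J/b+64E^2/b^2$. By~\eqref{eq:dist},
\[
\gamma^2\sum_{k=1}^t\mathrm{dist}^2\big(0,\partial f(x^{k+1})\big)\le18P^2+25E^2\le\frac{72J}b+\frac{1160E^2}{b^2}.
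\]
This is the stated bound. If $\sum_k\delta_k^2<\infty$, the series on the left converges, so its terms tend to zero.
\end{proof}

\section{Useful results for Theorem 2}

\begin{lemma}\label{lem:W}
Under the hypotheses of Theorem~\ref{thm:smoothh}, for all $k\ge1$,
\begin{align}
\|r^{k+1}\|&\le\|d^k\|+\delta_k,\label{eq:r}\\
W_{k+1}&\le W_k-b\|d^k\|^2+\delta_k\big(2\|x^{k+1}-x^k\|+\tfrac32\|d^k\|\big),\label{eq:W}\\
\gamma\,\mathrm{dist}\big(0,\partial f(x^{k+1})\big)&\le3\|d^k\|+\tfrac72\delta_k .\label{eq:dist}
\end{align}
\end{lemma}

\begin{proof}
We have $S(\zbar^k)=2\zbar^k-v^k$. Let $\eta=S(\zbar^{k+1})-S(\zbar^k)$. Then $v^{k+1}-v^k=2d^k-\eta$, and~\eqref{eq:iter} gives
\[
r^{k+1}=d^k-\eta+e^k .
\]
The vector $d^k-\eta$ is an increment of $\gamma\nabla h$, which is Lipschitz with constant $\gamma\max\{\mu,L\}\le1$. This proves~\eqref{eq:r}.

Since $2z^k-v^k=S(\zbar^k)+2e^k$, the point $x^{k+1}$ minimizes
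\begin{equation}\label{eq:subproblem}
x\mapsto\gamma f(x)+\mathcal B(x,\zbar^k)-2x^\T e^k .
\end{equation}
Compare its value with the value at $x^k$, and use the identity
\[
\mathcal B(x^{k+1},\zbar^{k+1})=\mathcal B(x^{k+1},\zbar^k)-\mathcal B(\zbar^{k+1},\zbar^k)-\eta^\T r^{k+1}.
\]
The result is
\[
W_{k+1}\le W_k+2(x^{k+1}-x^k)^\T e^k-\eta^\T e^k-\big[\mathcal B(\zbar^{k+1},\zbar^k)+\eta^\T d^k-\|\eta\|^2\big].
\]
By~\eqref{eq:coco}, the bracket is at least $c\|\eta\|^2$. Since $\alpha\|d^k\|\le\|\eta\|\le\frac32\|d^k\|$, we get~\eqref{eq:W}.

Finally, optimality in~\eqref{eq:subproblem} gives $2e^k+S(\zbar^k)-S(x^{k+1})\in\gamma\,\partial f(x^{k+1})$. By~\eqref{eq:r}, $\|x^{k+1}-\zbar^k\|\le2\|d^k\|+\delta_k$, and~\eqref{eq:dist} follows.
\end{proof}

\section{Proof of Theorem 3}

We use the following priors. Given affine functions $\ell_1,\dots,\ell_t$ and $0<\tau<1$, consider
\begin{equation}\label{eq:mix}
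\Phi(v)=\tfrac\tau2\|v\|^2+\sigma^2\log\sum_je^{\ell_j(v)/\sigma^2}.
\end{equation}
The function $\exp((\Phi(v)-\frac12\|v\|^2)/\sigma^2)$ is a positive combination of Gaussian densities with covariance $\frac{\sigma^2}{1-\tau}I$. So, up to an additive constant, \eqref{eq:mix} is the potential of a Gaussian mixture prior whose components have covariance $\frac{\tau\sigma^2}{1-\tau}I$. The constant affects neither $\D$ nor $F(v^1)-f_{\inf}$, and we ignore it.

\begin{proof}
By rescaling $g$, we may take $\gamma=1$.

\emph{(i)} Apply Lemma~\ref{lem:construct} with
\[
w=\min\Big\{3,\sqrt{\tfrac3{1-2a}}\Big\},\qquad\rho=\frac{1+w}2,\qquad\zeta=\frac{m(1+w)(3-w)}{4w},\qquad\nu=\frac12 .
\]
Then $\zeta\ge0$, $\nu\rho\le1$, and $\Gamma=0$. Moreover,
\[
\frac\delta m=\frac3{4w}+\frac{(1-2a)w}4-\frac a2=\omega\le1 .
\]
The right-hand side of~\eqref{eq:cond} equals $\frac\rho2(m\rho+m-\delta)>0$. The lemma gives $1\le C_2m^2\omega^2$, which is $C_2\ge A_2$.

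\emph{(ii)} Here $m=1$. Take $\rho=\zeta=1/2$ and $\nu=3/4$. Then $w=\delta=0$ and $\Gamma=3/8$, while the right-hand side of~\eqref{eq:cond} is $1/2$. Hence $C_1\ge8/3$.

\emph{(iii)} The class of instances grows with $a$, so it suffices to treat $a=1/2$. The choice in (i) with $w=3$ gives $\Gamma=\delta=0$. An admissible pair would therefore give $1\le0$.

\emph{(iv)} Now $L>1$, and~\eqref{eq:iter} reads $v^{k+1}=(Lv^k-(L-1)\D(v^k))/(1+L)$. Take $\tau=1/2$ and $\ell_{1,2}(v)=\pm\beta v$ in~\eqref{eq:mix}, so that $\D(v)=v/2+\beta\tanh(\beta v/\sigma^2)$. The ratio $\D(v)/v$ tends to $1/2+\beta^2/\sigma^2$ at zero and to $1/2$ at infinity. For large $\beta$, it thus equals $(1+2L)/(L-1)$ at some $v>0$. Start from $z^0=s^0=v$, so that $v^1=v$. Since $\D$ is odd, $v^{k+1}=-v^k$ for all $k$, and $|\nabla f(\zbar^k)|=2(1+L)v$.
\end{proof}

\section{Useful results for Theorem 3}

The next lemma prescribes a trajectory and then builds functions that produce it, in the spirit of convex interpolation~\cite{thg}.

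\begin{lemma}\label{lem:construct}
Let $\gamma=1$ and $0\le a\le1/2$. Let $\rho\ge1/2$, $\zeta\ge0$, and $\nu\in[0,1)$ with $\nu\rho\le1$. Put
\[
w=2\rho-1,\qquad\delta=mw+\zeta-\rho,\qquad\Gamma=m\rho-\tfrac m2\rho^2-\tfrac12\zeta w .
\]
Suppose that $\delta\ge0$, $\Gamma\ge0$, and
\begin{equation}\label{eq:cond}
\Gamma<\tfrac m2\rho^2+m\nu\rho-(1-\nu)\rho\delta .
\end{equation}
Then every admissible pair satisfies $1\le C_1\Gamma+C_2\delta^2$.
\end{lemma}

\begin{proof}
Fix $t\ge1$, $\epsilon>0$, and a number $\Gamma'>\Gamma$ that also satisfies~\eqref{eq:cond}.

\medskip\noindent
\emph{Step 1: the points.} In $\R^{2t}$, choose unit vectors $u_1,\dots,u_t$ with $u_i^\T u_j=\nu$ for $i\ne j$. Their Gram matrix is positive definite, so they exist and are linearly independent. Choose orthonormal vectors $n_1,\dots,n_t$ orthogonal to all $u_j$. Set $V_1=0$ and, for $1\le k\le t$,
\[
V_{k+1}=V_k+\rho u_k,\qquad R_k=V_k+2\rho u_k,\qquad Y_k=V_k+u_k+\epsilon n_k .
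\]
The $2t+1$ points $V_k$ and $Y_k$ are affinely independent. Hence, for any $\Omega>0$ and each $j\le t$, there is a function $Q_j$, equal to $\frac m2\|\cdot\|^2$ plus an affine function, with
\[
Q_j(V_k)=\begin{cases}0,&k\le j,\\-\zeta w/2,&k=j+1,\\-\Omega,&k\ge j+2,\end{cases}
\qquad
Q_j(Y_k)=\begin{cases}0,&k=j,\\-\Omega,&k\ne j.\end{cases}
\]
We fix $\Omega$ large enough for the finitely many comparisons below.

\medskip\noindent
\emph{Step 2: the data-fidelity term.} Let $\psi_j(v)=Q_j(v)+\zeta\max\{0,u_j^\T(v-Y_j)\}$. Let $\psi=\max_j\psi_j$ on a closed ball containing all the points of Step~1, and $\psi=+\infty$ outside it. Then $\psi$ is closed and $m$-strongly convex, with compact domain. So $g=\frac12\|\cdot\|^2-\psi^*$ belongs to $\C(a,1)$. It is bounded from below, because $\psi^*$ grows at most linearly. As before, $T=\nabla\psi^*$.

We claim that $\psi=\psi_k$ at $Y_k$ and at $R_k$. At $Y_k$ this is clear for large $\Omega$. At $R_k$, use
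\[
Q_j(R_k)=2Q_j(V_{k+1})-Q_j(V_k)+m\rho^2 .
\]
\begin{itemize}
\item For $j=k$, we have $u_k^\T(R_k-Y_k)=w\ge0$, so $\psi_k(R_k)=m\rho^2$.
\item For $j>k$, we have $u_j^\T(R_k-Y_j)=\nu\rho(k+2-j)-1\le0$, so $\psi_j(R_k)=m\rho^2$.
\item For $j<k$, we have $\psi_j(R_k)\to-\infty$ as $\Omega\to\infty$.
\end{itemize}
This proves the claim. It follows that $\overline Z_k=\nabla Q_k(Y_k)\in\partial\psi(Y_k)$ and $X_k=\nabla Q_k(R_k)+\zeta u_k\in\partial\psi(R_k)$. In other words, $T(\overline Z_k)=Y_k$ and $T(X_k)=R_k$. Put
\[
Z_k=X_k-\rho u_k=\overline Z_k+\delta u_k-m\epsilon n_k .
\]
Then $2X_k-T(X_k)=2Z_k-V_k$. The proximal problem is strongly convex since $a<1$, so
\begin{equation}\label{eq:ideal}
X_k=\prox_g(2Z_k-V_k),\qquad V_{k+1}=V_k+X_k-Z_k .
\end{equation}

\medskip\noindent
\emph{Step 3: the priors.} The affine functions
\[
\ell_j(v)=Q_j(v)-\tfrac m2\|v-Y_j\|^2+j\Gamma',\qquad
\widehat\ell_j(v)=\ell_j(v)+(Z_j-\overline Z_j)^\T(v-V_j)+j\rho\delta
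\]
have gradients $\overline Z_j$ and $Z_j$. We claim that, for $k\le t$, the index $j=k$ is the unique maximizer of both $\ell_j(V_k)$ and $\widehat\ell_j(V_k)$.
\begin{itemize}
\item For $j\le k-2$, both values tend to $-\infty$ as $\Omega\to\infty$.
\item For $j=k-1$, direct substitution gives $\ell_k(V_k)-\ell_j(V_k)=\widehat\ell_k(V_k)-\widehat\ell_j(V_k)=\Gamma'-\Gamma>0$.
\item For $j=k+l$ with $l\ge1$, we have $\|V_k-Y_j\|^2\ge1+\epsilon^2+l\rho^2+2l\nu\rho$. Hence
\[
\ell_k(V_k)-\ell_j(V_k)\ge l\big(\tfrac m2\rho^2+m\nu\rho-\Gamma'\big).
\]
The corresponding difference for $\widehat\ell$ is smaller by $l(1-\nu)\rho\delta$. Both are positive by~\eqref{eq:cond}.
\end{itemize}
Let $p$ and $\widehat p$ be the mixtures~\eqref{eq:mix} built from $(\ell_j)$ and $(\widehat\ell_j)$, with $\tau=\sigma<1$. As $\sigma\to0$, we have $\Phi\to\max_j\ell_j$ uniformly on the domain of $\psi$. By the claim, $\D\to\overline Z_k$ and $\Dhat\to Z_k$ uniformly on a neighborhood of $V_k$.

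\medskip\noindent
\emph{Step 4: the run.} Start from $z^0=s^0=-\prox_g(0)$, so that $v^1=V_1$, and let $\sigma\to0$. By~\eqref{eq:iter}, \eqref{eq:ideal}, continuity of $\prox_g$, and induction, $v^k\to V_k$ for each $k\le t$. Therefore
\[
\|\nabla f(\zbar^k)\|^2\to\|V_k-Y_k\|^2=1+\epsilon^2,\qquad\|z^k-\zbar^k\|^2\to\delta^2+m^2\epsilon^2 .
\]
We have $\psi(V_1)=0$, because $Q_j(V_1)=0$ and $u_j^\T(V_1-Y_j)<0$ for all $j$. So $F(v^1)\to-\ell_1(V_1)=\frac m2(1+\epsilon^2)-\Gamma'$. Also, $\psi-\ell_j\ge Q_j-\ell_j\ge-t\Gamma'$ for all $j$. By Lemma~\ref{lem:dual}, this gives $\liminf_{\sigma\to0}f_{\inf}\ge-t\Gamma'$. Admissibility now implies
\[
1+\epsilon^2\le C_1\Big(\Gamma'+\frac{m(1+\epsilon^2)}{2t}\Big)+C_2(\delta^2+m^2\epsilon^2).
\]
Let $t\to\infty$, $\epsilon\to0$, and $\Gamma'\downarrow\Gamma$.
\end{proof}

\section{Proof of Theorem 4}

Let $k_x=e^{-\|\cdot-x\|^2/(2\sigma^2)}\in\mathcal H$, so that $K=\int k_x\,p(dx)$. We have $\|k_x\|_{\mathcal H}=1$ and $\|k_x-k_y\|_{\mathcal H}\le\min\{\sqrt2,\|x-y\|/\sigma\}$. Integrating against a coupling of $p$ and $\widehat p$ gives the two bounds on $\varepsilon$ quoted in the main text.

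\begin{proof}
If we regard $\widehat p$ as the target, the run has no mismatch. By Lemma~\ref{lem:descent} and Theorem~\ref{thm:main}, the sequence $\widehat F(v^k)$ is then nonincreasing and $v^k-T(z^k)\to0$.

\emph{(i)} By~\eqref{eq:dc}, $\gamma\|\nabla f(\zbar^k)\|\le\|v^k-T(z^k)\|+(1+a)\delta_k$. The claim follows.

\emph{(ii)} Differentiating the kernel shows that $k_v$ and $\sigma\,\partial k_v/\partial v_i$, $1\le i\le n$, are orthonormal in $\mathcal H$. For $q=K-\widehat K$, Bessel's inequality therefore gives
\begin{equation}\label{eq:bessel}
q(v)^2+\sigma^2\|\nabla q(v)\|^2\le\varepsilon^2\qquad\text{for all }v .
\end{equation}
Jensen's inequality gives
\[
e^{\|\D(v)-v\|^2/(2\sigma^2)}\le\E\big[e^{\|x-v\|^2/(2\sigma^2)}\,\big|\,v\big]=1/K(v).
\]
Thus $\|\D(v)-v\|^2\le2\sigma^2\log(1/K(v))$, a bound familiar from empirical Bayes theory~\cite{jz}. From $\D(v)=v+\sigma^2\nabla K(v)/K(v)$ and its analogue for $\widehat p$, we get
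\[
\D(v)-\Dhat(v)=\frac{\sigma^2\nabla q(v)-q(v)(\D(v)-v)}{\widehat K(v)} .
\]
The Cauchy--Schwarz inequality and~\eqref{eq:bessel} now yield
\begin{equation}\label{eq:pointwise}
\|\D(v)-\Dhat(v)\|^2\le\frac{\sigma^2\varepsilon^2\big(1+2\log(1/K(v))\big)}{\widehat K(v)^2}.
\end{equation}
It remains to bound $K$ and $\widehat K$ from below along the run. Let $\beta=\exp(-\gamma(g^\gamma(v^1)-g_{\inf})/\sigma^2)\le1$, so that $\kappa=\beta K(v^1)$. From $\widehat F(v^k)\le\widehat F(v^1)$ and $g^\gamma\ge g_{\inf}$, we obtain
\[
\widehat K(v^k)\ge\beta\widehat K(v^1)\ge\kappa-\varepsilon\ge\tfrac34\kappa,\qquad K(v^k)\ge\widehat K(v^k)-\varepsilon\ge\tfrac12\kappa .
\]
Inserting these into~\eqref{eq:pointwise} gives $\delta_k^2\le M\varepsilon^2$. Now apply Theorem~\ref{thm:main}.

\emph{(iii)} This is the usual concentration argument~\cite{gretton}. Independence gives $\E\,\varepsilon^2\le1/N$. Changing one sample changes $\varepsilon$ by at most $\sqrt2/N$. McDiarmid's inequality then gives $\Pr(\varepsilon>N^{-1/2}+r)\le e^{-Nr^2}$ for $r>0$. Take $r=\sqrt{\log(1/\eta)/N}$.
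\end{proof}

\section{On the assumption of a smooth regularizer}

\begin{proposition}\label{prop:scope}
Let $p$ be non-degenerate, and let $\nabla h$ be $L$-Lipschitz on the range of $\D$. Then this range is $\R^n$, the support of $p$ is unbounded, and $h\in\C(L,L)$. Moreover, for $x\sim p$ and $v\,|\,x\sim\mathcal N(x,\sigma^2I)$,
\[
\E\|\D(v)-x\|^2\ge\frac{n\sigma^2}{1+\gamma L}.
\]
If $\gamma L\le1/4$, the denoising gain is thus at most $10\log_{10}(5/4)<1$\,dB.
\end{proposition}

\begin{proof}
Since $v=\D(v)+\gamma\nabla h(\D(v))$, we have $\|v-v'\|\le(1+\gamma L)\|\D(v)-\D(v')\|$. So the range of $\D$ is closed. It is also open, and hence equals $\R^n$, which gives $h\in\C(L,L)$. The range lies in the closed convex hull of the support, so the support is unbounded. The same inequality shows that the positive definite Jacobian $\mathrm{Cov}[x\,|\,v]/\sigma^2$ of $\D$ has all eigenvalues at least $1/(1+\gamma L)$. Taking the trace and the expectation gives the last claim.
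\end{proof}

\end{document}
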